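# How Fast Can a Funnel Shrink? Sampled-Data Reachability Control of Fully Actuated Systems with Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a prescribed funnel can shrink when the state is measured only every $h$ time units. The drift is unknown and time-invariant, the input matrix is known, constant and of full row rank, the state samples are exact, and the input may vary between samples. For $L$-Lipschitz drifts in dimension $n\ge2$, we find three regimes. If $Lh<2\pi$, a randomized controller enforces, with any prescribed confidence, every convex funnel that is wide enough during the first $2n^2+4n+7$ periods, however fast it shrinks afterwards. If the input must also stay bounded, doubly exponential decay is attainable for a sufficiently large bound, and no bound allows decay faster than doubly exponential. If $Lh\ge2\pi$, no controller can guarantee convergence. For funnels of positive terminal width, the first result extends to bounded drifts with a known modulus of continuity.

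## I. INTRODUCTION

Funnel-based control keeps the state of an uncertain system inside a prescribed shrinking set [2], [3], [4]. Gorantla et al. [1] use it for reachability of a fully actuated system with unknown drift. They learn the drift from noisy data with a Gaussian process (GP). They then enforce, with high probability, a funnel that decays exponentially to a positive terminal width. Their controller measures the state continuously, and its input is unconstrained.

Under continuous measurement, high gain can replace a model [2], [3]. Between samples, however, the system runs in open loop, and the attainable width depends on how well the drift is known. Sampled-data funnel controllers with a zero-order hold are given in [5], [6]. They cover more general plants than ours, but they require a width bounded away from zero, and their sampling period tends to zero with that width. Event-triggered implementations [7] give up the fixed period. For scalar drifts of linear growth with slope $L$, Xue and Guo [8] showed that stabilizability with a zero-order hold is governed by the product $Lh$.

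This work asks how far the guarantee of [1] can be strengthened at a *fixed* sampling period. Holding the state at a target amounts to finding the input that cancels the drift there. This suggests a speed limit like that of scalar root-finding from function values, where the order of convergence is at most two [9]. We show that, for a constant input matrix, unconstrained inputs and $Lh<2\pi$, there is no such limit. The drift at the target can be found to any accuracy from a number of exact state samples that depends only on the dimension. For $n\ge2$, we also show that neither the condition $Lh<2\pi$ nor the unbounded input can be dispensed with. We know of no earlier result that enforces arbitrarily fast funnels for unknown nonlinear drifts at a fixed sampling period.

Several ingredients are classical: shaping the input between samples [10], smoothing a nonlinearity by dither [11], the commutator formula for flows, and pathological sampling [13]. Extracting information by signal injection appears in [12]. The new step is an identification scheme whose length is independent of the accuracy and which needs no nondegeneracy of the drift.

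Section II formulates the problem, and Section III presents the identification scheme. Section IV constructs the controllers, and Section V proves the lower bounds. Section VI applies the results to the example of [1].

## II. PROBLEM FORMULATION

### A. Notations

The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and $e_1,\dots,e_n$ is the standard basis. Balls are closed and centered at the origin. A *modulus* is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$. A map $f$ has modulus $\omega$ if $\|f(x)-f(y)\|\le\omega(\|x-y\|)$.

A *density* is a smooth, compactly supported probability density $\pi$ on $\mathbb R^n$, and
$$f_\pi(z):=\int f(z+y)\pi(y)\,dy .$$
If $f$ has modulus $\omega$, then so does $f_\pi$, and the derivatives of $f_\pi$ are bounded in terms of $\omega$ and $\pi$. We fix a density $\varphi$ supported in the unit ball and put
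$$m:=2n^2+4n+7 .$$

### B. Problem Formulation

Consider the system $\dot x=f(x)+gu$ of [1], where $g$ is known and constant and $gg^T$ is positive definite. Using a right inverse of $g$ and moving the target to the origin, we write it as
$$\dot x=f(x)+u,\qquad x\in\mathbb R^n. \tag{1}$$

**Assumption II.1.** The drift belongs to one of the following classes, with known parameters $L,F>0$ and $\omega$.

- $\mathcal L(L,F)$: $f$ is $L$-Lipschitz and $\|f(0)\|\le F$.
- $\mathcal C(\omega,F)$: $f$ has modulus $\omega$ and $\sup\|f\|\le F$.

The second class covers the setting of [1] when the kernels are bounded and uniformly continuous and a bound $B$ on the reproducing kernel Hilbert space norms is known. Indeed, $|f_i(x)|^2\le B^2k_i(x,x)$ and $|f_i(x)-f_i(y)|^2\le B^2(k_i(x,x)-2k_i(x,y)+k_i(y,y))$.

**Assumption II.2.** At time $kh$, the controller knows $x(0),x(h),\dots,x(kh)$ exactly and has access to a random seed. By a measurable rule, it selects a piecewise constant input on $[kh,(k+1)h)$ with finitely many pieces. It may also use $N$ offline measurements $f(x^{(j)})+w^{(j)}$ at fixed sites, with independent noises $w^{(j)}\sim\mathcal N(0,\sigma_f^2I)$ and $\sigma_f>0$.

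Our controllers use no offline data. Our lower bounds allow it.

A *funnel* is a nonincreasing family of convex sets $\mathcal T(t)\ni0$ such that $\{(t,x):x\in\mathcal T(t)\}$ is open in $[0,\infty)\times\mathbb R^n$. Its *width* $\rho(t)>0$ is the supremum of the radii of balls contained in $\mathcal T(t)$. The boxes of [1] with $c_i,d_i>0$ are examples. A controller *enforces* the funnel if every solution with $x(0)\in\mathcal T(0)$ satisfies $x(t)\in\mathcal T(t)$ for all $t\ge0$, including between samples.

If $X_a\subset\mathcal T(0)$ and $\mathcal T(t)\subset X_b$ for some $t$, enforcing the funnel steers the initial set $X_a$ to the goal set $X_b$ and keeps it there.

**Problem II.3.** Given $h$ and Assumptions II.1–II.2, determine how fast a funnel can shrink if one controller must enforce it with probability at least $1-\varepsilon$ for every drift in the class.

## III. DRIFT APPROXIMATION FROM STATE SAMPLES

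In this section $h=1$. An *experiment* consists of a point $z_0$ and a partition of $[0,1]$ into at most three intervals, each carrying a density $\pi$ and a vector $v$. Its *virtual trajectory* solves
$$\dot z=f_\pi(z)+v,\qquad z(0)=z_0,$$
and its *outcome* is $z(1)$. Let $R$ be the radius of the smallest ball containing the supports of its densities. The *radius* of the experiment is $R+\sup_t\|z(t)\|$.

The following form of the dither principle [11] shows that one sampling period suffices to run any experiment.

**Lemma III.1.** Let $f$ have modulus $\omega$, and let $Q\ge1$ bound $\|f(0)\|$, $\|x(0)\|$, $\|z_0\|$, $R$ and each $\|v\|$. For every accuracy $\alpha\in(0,1)$, there is a piecewise constant input, determined by the experiment and by $x(0),\omega,Q,\alpha$, such that every solution of (1) has the following properties.

1. $\|x(1)-z(1)\|\le\alpha$.
2. For some $s\le\alpha$, the state is within $\alpha$ of the segment from $x(0)$ to $z_0$ on $[0,s]$, and $\|x(t)-z(t)\|\le R+\alpha$ on $[s,1]$.

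If $\omega(t)=\theta t$, one can take $\|u\|\le CQ(Q/\alpha)^{n+2}$, where $C=C(n,\theta)$.

*Proof.* Let $\ell$ be a large integer. Replace each density by a probability measure on at most $(3\ell)^n$ points of the ball of radius $R$, moving no mass farther than $R/\ell$. Refine the partition into at most $\ell+3$ cells of length at most $1/\ell$. On each cell, let a step function $y^0$ visit the corresponding points for times proportional to their masses.

Put $s=\ell^{-n-2}$. Redefine $y^0$ to be $x(0)-z_0$ on $[-s,0)$ and zero on $[0,s]\cup[1-s,1]$. Set
$$y(t)=\frac1s\int_{t-s}^ty^0(t')\,dt',\qquad u=v+\dot y .$$
The function $y$ moves linearly from $x(0)-z_0$ to $0$ on $[0,s]$. It then stays in the ball of radius $R$ and ends at $y(1)=0$. It equals the original step function outside a set of measure $O(1/\ell)$. The input is piecewise constant, and $\|u\|\le4Q\ell^{n+2}$.

The function $w=x-y$ solves $\dot w=f(w+y)+v$ with $w(0)=z_0$. Since $\|f(x)\|\le Q+\omega(1)(1+\|x\|)$, we have $\|w\|,\|\dot w\|\le CQ$, where $C$ depends only on $n$ and $\omega(1)$. Freezing $w$ on each cell gives
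$$\sup_t\Big\|\int_0^t\big(f(w+y)-f_\pi(w)\big)\,dt'\Big\|\le C\big(\omega(Q/\ell)+Q/\ell\big).$$
The fields $f_\pi$ have known Lipschitz constants. By Gronwall's inequality, $w\to z$ uniformly in $t$, in $f$ and in the choice of solution as $\ell\to\infty$. Both properties follow from $x=w+y$. If $\omega(t)=\theta t$, each $f_\pi$ is $\theta$-Lipschitz, and $\ell$ of order $Q/\alpha$ suffices. ∎

The next lemma replaces many matrices by $n$ random combinations without creating new near-null directions.

**Lemma III.2.** Let $B_1,\dots,B_J\in\mathbb R^{n\times n}$ and $p\in(0,1)$. For $i=1,\dots,n$, let $M_i=\sum_jw_{ij}B_j$, where the $w_{ij}$ are independent and uniform on $[0,1/J]$. With probability at least $1-p$,
$$\max_j\|B_jv\|\le\Xi\max_i\|M_iv\|\quad\text{for all }v,\qquad \Xi:=(2n^2J^{3/2}/p)^n .$$

*Proof.* Pass to the quotient by the common kernel of the $B_j$. It has dimension $q\le n$ and carries the Euclidean norm $|v|^2=\sum_j\|B_jv\|^2$. We may assume $q\ge1$. Every row of every $M_i$ is a functional of norm at most one on this space.

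We choose a row $a_i$ of $M_i$ successively for $i=1,\dots,q$. Take a unit vector $v$ annihilated by $a_1,\dots,a_{i-1}$. Some entry of some $B_jv$ has absolute value at least $(nJ)^{-1/2}$. Let $a_i$ be the corresponding row of $M_i$. Then $a_i(v)$ is affine in $w_{ij}$, with a slope of at least that size. For $\nu=p/(2(nJ)^{3/2})$, the conditional probability that $|a_i(v)|<\nu$ is therefore at most $p/n$.

Thus, with probability at least $1-p$, each $a_i$ is at distance at least $\nu$ from the span of its predecessors. The matrix with these rows then has determinant of absolute value at least $\nu^q$ and norm at most $\sqrt q$. Hence, for all $v$,
$$\max_i|a_i(v)|\ge(\nu/\sqrt q)^q|v|\ge|v|/\Xi .\qquad∎$$

We now give the identification scheme. Experiments that differ only at the very end of the period reveal *differences* of drift values. The difficulty is to recover the missing additive constant. We obtain linear equations for this constant, and show that the drift is nearly constant along any direction they leave undetermined. One further experiment then measures the remainder.

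**Proposition III.3.** Let $\theta>0$, with $\theta<2\pi$ if $n\ge2$. There are constants $\kappa\in(0,1)$ and $C_0\ge1$, depending only on $n$ and $\theta$, with the following property.

Suppose that $f$ has a known modulus $\omega$ with $\omega(1)\le\theta$, that $f_\varphi$ is $\theta$-Lipschitz, and that $\|f(0)\|\le\kappa$. Let $\pi^+$ be a density supported in the unit ball, and let $\delta,p\in(0,1)$. Then there are an accuracy $\alpha>0$ and a randomized adaptive procedure of $m$ experiments, both independent of $f$, such that:

- all radii and all norms $\|v\|$ are at most $C_0$;
- the procedure estimates $f_{\pi^+}(0)$ within $\delta$, with probability at least $1-p$.

These statements hold for arbitrary errors of size at most $\alpha$ in the measured outcomes. If $\omega(t)=\theta t$, one can take $\alpha=c(\delta p)^K$, with $c=c(n,\theta)>0$ and $K=K(n)$.

*Proof.* Put $H=f_\varphi$ and $A=DH(0)$. Since
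$$D^2H(z)=\int\big(f(z+y)-f(z)\big)D^2\varphi(y)\,dy,$$
the map $DH$ has a Lipschitz constant $C_H$ depending only on $n$ and $\theta$.

The eigenvalues of $\int_0^1e^{tA}dt$ are $\int_0^1e^{t\lambda}dt$, where $\lambda$ ranges over the eigenvalues of $A$. They vanish only for $\lambda\in2\pi i\mathbb Z\setminus\{0\}$, which the hypothesis on $\theta$ excludes. By compactness,
$$\Gamma:=\sup_{\|A'\|\le\theta}\Big\|\Big(\int_0^1e^{tA'}dt\Big)^{-1}\Big\|<\infty .$$
Choose $\kappa$ so that
$$6\kappa e^\theta\le1,\qquad 6\kappa e^{2\theta}C_H\Gamma\le1. \tag{2}$$

Let $\gamma,\tau\in(0,1)$ be small parameters, to be fixed at the end. Put $\alpha=\tau^3$ and $\beta=\tau+\omega(\tau)$. Constants in $O(\cdot)$ depend only on $n$ and $\theta$.

*Step 1: Differences of values (four experiments).* Run the baseline $\dot z=H(z)$, $z(0)=0$, and let $\hat z$ be its measured outcome.

A *short experiment* follows the baseline until time $1-\tau$ and then uses translated densities $\pi(\cdot+\hat z)$. In the variable $\zeta=z-\hat z$, its final part solves $\dot\zeta=f_\pi(\zeta)+v$. It starts from
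$$\zeta_0=z(1-\tau)-\hat z=O(\tau).$$
This point is unknown, but it is the same in every short experiment.

For a single density $\pi$ supported in the ball of radius $3$, and $v=0$, the outcome is $\hat z+\zeta_0+\tau f_\pi(0)+O(\tau\beta)$. Run this once with $\pi=\varphi$. By subtracting outcomes and dividing by $\tau$, each further experiment of this kind measures
$$f_\pi(0)-H(0)\quad\text{with error }O(\beta). \tag{3}$$

Apply (3) to $\pi^+$. Apply it also to a density $\pi^-$ concentrated so near the origin that $\|f_{\pi^-}(0)\|\le2\kappa$. Let $a$ be the measured value of $H(0)-f_{\pi^-}(0)$, and put
$$V=H-a,\qquad b=V(0).$$
For small $\tau$, we have $\|b\|\le3\kappa$. It remains to find $b$.

*Step 2: An equation from the flow ($n+2$ experiments).* Let $\psi_t$ be the flow of $V$, and let $P=D\psi_1(0)$. For $0\le t\le1$, (2) gives
$$\|\psi_t(0)\|\le3\kappa e^\theta\le1. \tag{4}$$
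Run $\dot z=V(z)$ from the points $0,\tau e_1,\dots,\tau e_n$. Since $D^2\psi_1=O(1)$, this measures $\psi_1(0)$ and $P$ with error $O(\tau)$.

A flow transports its own vector field, so $PV(0)=V(\psi_1(0))$. Therefore
$$(P-I)b=H(\psi_1(0))-H(0).$$
One application of (3), with $\varphi$ centered at the measured value of $\psi_1(0)$, gives the right side with error $O(\beta)$.

*Step 3: Equations from commutators ($n(2n+3)$ experiments).* Fix a $\gamma$-net $y_1,\dots,y_J$ of the unit ball with $J\le(3/\gamma)^n$. Draw weights as in Lemma III.2 and put
$$G_i=\sum_jw_{ij}H(\cdot+y_j)+\Big(1-\sum_jw_{ij}\Big)H,\qquad i=1,\dots,n.$$
Each $G_i$ equals $f_\pi$ for a known density $\pi$. Moreover,
$$M_i:=DG_i(0)-A=\sum_jw_{ij}B_j,\qquad B_j:=DH(y_j)-A .$$

Use (3) to obtain $d_i=G_i(0)-H(0)+O(\beta)$. For each $v\in\{0,e_1,\dots,e_n\}$, consider the fields
$$X=V+v,\qquad Y=G_i-a-d_i+v .$$
Both equal $b+v+O(\beta)$ at the origin. Run two short experiments. The first follows $X$ and then $Y$, each for time $\tau/2$, and the second uses the opposite order. By Taylor expansion, their outcomes differ by
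$$\frac{\tau^2}4(DY\,X-DX\,Y)(\zeta_0)+O(\tau^3)=\frac{\tau^2}4\big(M_i(b+v)+O(\beta)\big).$$
Since $\alpha=\tau^3$, we obtain $M_ib$ and $M_i$ with error $O(\beta)$.

*Step 4: The undetermined direction.* Stack $P-I,M_1,\dots,M_n$ into a matrix $S$. We know $S$ and $Sb$ with error $O(\beta)$. Let $\hat b$ minimize the measured residual over the ball of radius $3\kappa$. Since $b$ lies in this ball, the error $\xi=b-\hat b$ satisfies
$$\|\xi\|\le6\kappa\le1,\qquad S\xi=O(\beta).$$

From now on, assume the event of Lemma III.2. It depends only on $f$ and the weights. With $\gamma'=\gamma+\Xi\beta$, the net property gives
$$(DH(y)-A)\xi=O(\gamma')\qquad\text{for all }\|y\|\le1. \tag{5}$$

Let $\Phi(t)$ be the transition matrix from time $t$ to time $1$ of the linearization along $\psi_t(0)$. Then $\Phi(0)=P$, $\Phi(1)=I$ and $\dot\Phi=-\Phi\,DH(\psi_t(0))$. By (4) and (5),
$$(P-I)\xi=\int_0^1\Phi(t)\,DH(\psi_t(0))\,\xi\,dt=\Big(\int_0^1\Phi(t)\,dt\Big)A\xi+O(\gamma').$$
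Variation of constants, (4) and (2) give
$$\|\Phi(t)-e^{(1-t)A}\|\le3\kappa e^{2\theta}C_H\le\frac1{2\Gamma}.$$
Hence $\int_0^1\Phi\,dt$ has an inverse of norm at most $2\Gamma$. As $(P-I)\xi=O(\beta)$, it follows that $A\xi=O(\gamma')$. By (5), $DH(y)\xi=O(\gamma')$ on the unit ball, and so
$$H(t\xi)-H(0)=O(\gamma'),\qquad0\le t\le1. \tag{6}$$

*Step 5: The remainder (one experiment).* Run
$$\dot z=V(z)-\hat b=H(z)-H(0)+\xi,\qquad z(0)=0.$$
By (6), the line $t\mapsto t\xi$ solves this equation with defect $O(\gamma')$. By Gronwall's inequality, the measured outcome is $\xi+O(\gamma')$. Every term on the right of
$$f_{\pi^+}(0)=\big(f_{\pi^+}(0)-H(0)\big)+a+\hat b+\xi$$
is now known with error $O(\gamma')$.

Choose $\gamma$ to be a small constant multiple of $\delta$, and then choose $\tau$ so small that $\Xi\beta\le\gamma$. The total error is then at most $\delta$. If $\omega(t)=\theta t$, then $\beta=(1+\theta)\tau$ and $\Xi$ is bounded by a polynomial in $1/(\delta p)$. This gives the stated form of $\alpha$.

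The number of experiments is $4+(n+2)+n(2n+3)+1=m$. Whatever the weights, all initial points, supports and vectors $v$ are $O(1)$. By linear growth, so are all virtual trajectories. This defines $C_0$. ∎

**Remark III.4.** For a general period $h$, a length $r>0$ and a known vector $c$, put
$$\tilde x(t)=\frac{x(ht)}r,\qquad\tilde f(y)=\frac hr\big(f(ry)-c\big),\qquad\tilde u(t)=\frac hr\big(u(ht)+c\big).$$
These variables satisfy (1) with unit sampling period. We call an application of Proposition III.3 in them a *stage with scale $r$ and offset $c$*. It lasts $m$ periods, and its experiments have radius at most $C_0r$ in the original coordinates.

## IV. REACHABILITY USING SAMPLED-DATA FUNNEL CONTROL

The first theorem places no restriction on how fast the funnel shrinks after time $mh$.

**Theorem IV.1.** Suppose that $Lh<2\pi$ or $n=1$. There is a constant $C_1=C_1(n,Lh)$ with the following property. For every $\varepsilon\in(0,1)$ and every funnel with
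$$\rho(mh)>C_1hF,$$
there is a controller that enforces the funnel with probability at least $1-\varepsilon$ for every $f\in\mathcal L(L,F)$.

*Proof.* We first observe that an experiment can be run inside the funnel during $[kh,(k+1)h]$, provided that $x(kh)\in\mathcal T(kh)$ and a known bound on its radius is less than $\rho((k+1)h)$.

Indeed, by convexity, the segment from $x(kh)$ to $z_0$ is a compact subset of $\mathcal T(kh)$. By openness, a neighborhood of it remains in the funnel for a short time. Property 2 of Lemma III.1 proves the observation for every sufficiently small accuracy. The controller can choose such an accuracy from $x(kh)$.

Take $\theta=Lh$, $C_1=C_0/\kappa$ and $r_0=hF/\kappa$. Choose a nonincreasing positive sequence $r_j$, starting at $r_0$, with
$$C_0r_j<\rho((j+1)mh).$$
On $[jmh,(j+1)mh]$, run a stage with scale $r_j$ and offset $c_j$, where $c_0=0$. The normalized drift is $\theta$-Lipschitz. Thus Proposition III.3 applies whenever
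$$\|f(0)-c_j\|\le\kappa r_j/h. \tag{7}$$
This holds for $j=0$. In stage $j$, use
$$\delta_j=\frac{\kappa r_{j+1}}{2r_j},\qquad p_j=2^{-j-1}\varepsilon,$$
and a density $\pi^+$ supported in the ball of radius $\min\{1,\delta_j/\theta\}$.

If (7) holds, the state stays in the funnel throughout the stage. Except with conditional probability $p_j$, the resulting estimate $\hat c$ is within $2\delta_j$ of $\tilde f(0)$. Then $c_{j+1}=c_j+(r_j/h)\hat c$ satisfies (7) with index $j+1$. The exceptional events do not depend on the initial state, and $\sum_jp_j=\varepsilon$. ∎

**Remark IV.2.** Without offline data, some initial width is necessary. Under the same input, the constant drifts $\pm Fe_1$ produce states that are $2hF$ apart at time $h$.

For funnels of positive terminal width, as in [1], Lipschitz continuity is not needed. The sampling period is still independent of the terminal width.

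**Theorem IV.3.** There is a constant $C_2=C_2(n)$ with the following property. Let $h>0$, let $\omega$ be a modulus, and let $\varepsilon\in(0,1)$. For every funnel with
$$\rho(mh)>C_2hF,\qquad\rho_\infty:=\inf_t\rho(t)>0,$$
there is a controller that enforces the funnel with probability at least $1-\varepsilon$ for every $f\in\mathcal C(\omega,F)$.

*Proof.* Take $\theta=1$, and put
$$c_\varphi=\int\|\nabla\varphi\|,\qquad r=hF\max\{2,1/\kappa,c_\varphi\},\qquad C_2=\frac{C_0r}{hF}.$$
With scale $r$ and offset zero, the normalized drift is bounded by $\min\{1/2,\kappa,1/c_\varphi\}$. It has the modulus $\min\{1,(h/r)\omega(rt)\}$, and its average against $\varphi$ is $1$-Lipschitz. So Proposition III.3 applies. By the observation in the previous proof, this stage can be run inside the funnel.

In the original coordinates, let $s=\min\{r,\rho_\infty/4\}$ and $\pi(y)=s^{-n}\varphi(y/s)$. The field $f_\pi$ has Lipschitz constant at most $L_s=c_\varphi F/s$. Use the stage to find, with probability at least $1-\varepsilon$, a vector $\hat c$ with
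$$\|f_\pi(0)-\hat c\|\le(s/h)e^{-L_sh}.$$

In every later period, run the experiment $\dot z=f_\pi(z)-\hat c$, $z(0)=0$. Gronwall's inequality gives $\|z\|\le s$ over the period. The radius is therefore at most $2s<\rho_\infty$, and the same observation keeps the state in the funnel. ∎

The inputs in these theorems need not be bounded uniformly in time. A bounded input still gives doubly exponential decay.

**Theorem IV.4.** There is a constant $\lambda=\lambda(n)>1$ with the following property. Suppose that $Lh<2\pi$ or $n=1$, and let $R_0>0$ and $\varepsilon\in(0,1)$. There are finite constants $U,C$ and a controller with $\|u\|\le U$ such that, for every $f\in\mathcal L(L,F)$ and $\|x(0)\|\le R_0$,
$$\mathbb P\big\{\|x(t)\|\le C\exp(-\lambda^{t/h})\ \text{ for all }t\ge0\big\}\ge1-\varepsilon .$$

*Proof.* Use the stages of Theorem IV.1 with $r_j=r_0\exp(1-\mu^j)$, where $\mu>1$ is chosen below. In stage $j$, use the accuracy $\alpha_j=c(\delta_jp_j)^K$. We work on the event that all stages succeed. Constants denoted by $C$ are independent of $j$, $f$ and $x(0)$.

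The state and input in stage $0$ are bounded. In stage $j\ge1$, Lemma III.1 gives $\|x(t)\|\le Cr_{j-1}$. In normalized coordinates, we may therefore take $Q=Cr_{j-1}/r_j$. The input bound of that lemma gives, for some $K'=K'(n)$,
$$\|u\|\le\|c_j\|+Cr_j\Big(\frac{2^jr_{j-1}}{r_{j+1}}\Big)^{K'} .$$
By (7), $\|c_j\|\le2F$. Choose $\mu$ so that $K'(\mu-1/\mu)=1/2$. The second term is then at most $C2^{jK'}\exp(-\mu^j/2)$, which is bounded in $j$.

Let $U$ be the resulting bound, and saturate the input at $U$. This changes nothing on the successful event. Finally, $\|x(t)\|\le C\exp(-\mu^{t/(mh)-2})$. After enlarging $C$, this gives the claim for any $\lambda\in(1,\mu^{1/m})$. ∎

## V. LIMITS OF SAMPLED-DATA FUNNEL CONTROL

Both proofs in this section use a standard fact about Gaussian noise. For two drifts $f$ and $f'$, the laws of the offline data have total variation distance at most
$$\sqrt N\,\sup\|f-f'\|/\sigma_f. \tag{8}$$

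Pathological sampling [13] shows that the constant $2\pi$ is exact.

**Theorem V.1.** Let $n\ge2$ and $Lh\ge2\pi$. For every controller and every initial state,
$$\inf_{f\in\mathcal L(L,F)}\mathbb P\{x(t)\to0\}=0 .$$

*Proof.* Let $A$ generate rotation with angular velocity $2\pi/h$ in the first two coordinates and vanish on the others. For small $c$ in that plane, the drift $f^c(x)=A(x-c)$ belongs to $\mathcal L(L,F)$.

Under the same input, the solutions for $f^c$ and $f^0$ differ by $(I-e^{tA})c$. This is zero at every sampling instant and equals $2c$ midway between samples. For a fixed seed and fixed data, the controller therefore applies the same input for all $c$, and $x(t)\to0$ for at most one $c$.

Take $J$ distinct values of $c$. When the data follow the law for $f^0$, one of these values has success probability at most $1/J$. By (8), using its true data law changes this probability arbitrarily little if all $J$ values are small enough. Let $J\to\infty$. ∎

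The last theorem shows that the doubly exponential form in Theorem IV.4 cannot be improved. Consequently, Theorem IV.1 requires unbounded inputs when $n\ge2$.

**Theorem V.2.** Let $n\ge2$, $L,F,h,U>0$, $x(0)\ne0$, $\varepsilon\in(0,1)$ and $\lambda>2n/(n-1)$. There is a constant $a>0$ such that, for every controller with $\|u\|\le U$, some $f\in\mathcal L(L,F)$ satisfies
$$\mathbb P\big\{\|x(t)\|\ge\exp(-a\lambda^{t/h})\ \text{ for all }t\ge0\big\}\ge1-\varepsilon .$$

*Proof.* Rescale time so that $h=1$. Put $\ell=\min\{L,1/4\}$ and $d_k=\exp(-a_0\lambda^k)$. Take $a_0$ so large that $d_0<\|x(0)\|$, $d_{k+1}\le d_k/8$ and $\ell d_0\le\min\{F,U\}$. Define the random drift
$$f=\sum_{k\ge0}\xi_k\chi_k,\qquad\chi_k(x)=\min\big\{1,\max\{0,\,2-2\|x\|/d_k\}\big\},$$
where the $\xi_k$ are independent and uniform in the balls of radii $\ell d_k/2$.

The gradients of the $\chi_k$ are supported on disjoint annuli. Hence $f$ and its partial sums are $\ell$-Lipschitz, and they are bounded by $\ell d_0$. In particular, $f\in\mathcal L(L,F)$ and all speeds are at most $2U$.

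For now, draw the offline data from their law under the zero drift. Let $E_k$ be the event that $\|x(t)\|>d_k$ on $[0,k]$. The event $E_0$ is certain. Condition on the seed, the data and $\xi_0,\dots,\xi_{k-1}$. The remaining terms of $f$ vanish outside the ball of radius $d_k$. Thus the conditioning determines whether $E_k$ holds and, if it does, determines $x(k)$ and the input on $[k,k+1]$.

Assume $E_k$. Let $f^\xi=\sum_{j<k}\xi_j\chi_j+\xi\chi_k$, and let $x_\xi$ be the corresponding solution on $[k,k+1]$. The true solution agrees with $x_{\xi_k}$ until it meets the ball of radius $d_{k+1}$. Take a grid of at most $2U/d_{k+1}+2$ times with spacing at most $d_{k+1}/(2U)$. If $E_{k+1}$ fails, then at some grid time $t$, the value $\xi=\xi_k$ satisfies
$$\|x_\xi(t)\|\le2d_{k+1}. \tag{9}$$

Fix $t$, and suppose that both $\xi$ and $\xi'$ satisfy (9). The path $x_{\xi'}$ has crossed the annulus with radii $d_k/4$ and $d_k/2$, on which $\chi_k=1$. Therefore
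$$\Theta:=\int_k^t\chi_k(x_{\xi'}(s))\,ds\ge\frac{d_k}{8U}.$$
The difference $\Delta=x_\xi-x_{\xi'}$ satisfies
$$\Delta(s)=(\xi-\xi')\int_k^s\chi_k(x_{\xi'})+\int_k^s\big(f^\xi(x_\xi)-f^\xi(x_{\xi'})\big).$$
Since $\ell\le1/4$, this gives first $\sup_{s\le t}\|\Delta(s)\|\le\frac43\Theta\|\xi-\xi'\|$, and then $\|\Delta(t)\|\ge\frac23\Theta\|\xi-\xi'\|$. As $\|\Delta(t)\|\le4d_{k+1}$, we conclude that
$$\|\xi-\xi'\|\le48Ud_{k+1}/d_k .$$

The conditional probability of (9) is thus at most $\big(96Ud_{k+1}/(\ell d_k^2)\big)^n$. Summing over the grid gives
$$\mathbb P(E_k\setminus E_{k+1})\le C\,\frac{d_{k+1}^{\,n-1}}{d_k^{2n}}=C\exp\big(-a_0\lambda^k((n-1)\lambda-2n)\big),$$
where $C=C(n,U,\ell)$. The sum over $k$ tends to zero as $a_0\to\infty$. By (8), so does the effect of restoring the true data law.

For large $a_0$, independent of the controller, all the $E_k$ therefore hold with probability at least $1-\varepsilon$. By Fubini's theorem, the same is true for some fixed $f$. On that event, $\|x(t)\|>d_{\lceil t\rceil}$ for all $t$, so we may take $a=a_0\lambda$. ∎

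**Remark V.3.** The same barrier applies to zero-order holds in bounded funnels. An input that is constant over a period and keeps the state in a fixed ball has norm bounded in terms of that ball and of $L,F,h$. Saturating the controller at this bound changes no trajectory that stays in the funnel.

## VI. CASE STUDY

We evaluate the hypotheses for the example of [1], in which $g=I$, $X=[-5,5]^2$ and
$$f(x)=\begin{bmatrix}x_1+(\cos x_1-1)x_2\\ -s(x_1)+x_2\end{bmatrix},\qquad s(x_1)=\frac1{1+e^{-2x_1}}-\frac12 .$$
On $X$, the entries of $Df$ are bounded in absolute value by $6$, $2$, $1/2$ and $1$. Hence $L=6.5$ is a Lipschitz constant. Composition with the projection onto $X$ extends $f$ to $\mathbb R^2$ with the same constant. At the target $(2,2)$, we may take $F=2$.

For the class $\mathcal L(6.5,2)$, convergence can be guaranteed with high probability exactly when $h<2\pi/6.5\approx0.967$, if the initial transient is unrestricted. Here $m=23$. Any given box funnel around the target satisfies the initial-width condition of Theorem IV.1 for sufficiently small $h$. With that same $h$, the funnel may be narrowed arbitrarily fast after time $23h$, and its terminal width may be zero.

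Under any fixed input bound, Theorem V.2 rules out a guarantee of decay $\exp(-\lambda^{t/h})$ over this class for every $\lambda>4$.

## VII. CONCLUSION AND FUTURE WORK

For a constant input matrix and a funnel of sufficient initial width, the guarantee of [1] can be obtained from periodic state samples alone. For Lipschitz drifts with $Lh<2\pi$, the funnel may also shrink to a point at any prescribed rate. In dimension at least two, the constant $2\pi$ is exact, and bounded inputs limit the decay to doubly exponential.

These results describe what exact samples make possible in principle. The construction divides by very small numbers and uses fast, large inputs, so we claim no robustness to state measurement noise or time-varying disturbances. The constants have not been optimized, and the bases $\lambda$ in Theorems IV.4 and V.2 do not match. It remains open whether randomization is necessary, whether $O(n)$ samples per stage suffice, and how the results extend to state-dependent input matrices.
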